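\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs,indentfirst}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\def\dbE{\mathbb E}\def\dbR{\mathbb R}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cE{\mathcal E}
\def\cV{\mathcal V}\def\cM{\mathcal M}\def\cZ{\mathcal Z}
\def\cK{\mathcal K}\def\cT{\mathcal T}
\def\sL{\mathscr L}\def\sS{\mathscr S}\def\sD{\mathscr D}
\def\bQ{\mathbf Q}\def\one{\mathbf 1}\def\dirac{\boldsymbol\delta}
\def\al{\alpha}\def\ep{\varepsilon}\def\lan{\langle}\def\ran{\rangle}
\def\rank{\operatorname{rank}}

\begin{document}

\title{\bf Generalized Optimal Controls for Merely Finite Mean-Field Linear-Quadratic Problems with Switching in Infinite Horizon}
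\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study infinite horizon linear-quadratic (LQ) problems for $L^2$-stabilizable systems with conditional mean-field terms, multiplicative Brownian noise, finite-state Markov switching and indefinite weights. Such a problem can be finite and have no optimal control. We prove that every finite problem has a minimizing sequence that converges as a generalized process, that is, after testing in time and against smooth exponential martingales. One implicit linear feedback law generates such a limit for all initial states. All minimizing sequences converge if and only if a rank condition holds. Without this condition the usual regularized controls can diverge, but a penalty that does not change the value restores their convergence. For homogeneous problems, the conditional means along a suitable minimizing sequence converge almost surely, as distributions, to a piecewise smooth function plus impulses at the initial and switching times. An example shows that convergence as mean-square random distributions can fail for every minimizing sequence.

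\medskip
\noindent{\bf Keywords:} Singular linear-quadratic problem, conditional mean-field, Markov switching, impulsive control, implicit feedback.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 49N25, 60H40.

\section{Introduction}

Chen--Li--Zhou \cite{CLZ} observed that a stochastic LQ problem can be well posed with an indefinite control weight. In infinite horizon, Ait Rami--Zhou--Moore \cite{AZM} related finiteness to a linear matrix inequality, and Li--Zhou--Ait Rami \cite{LZA} treated Markovian jumps. Sun--Yong \cite{SY} proved that open-loop and closed-loop solvability coincide; see \cite{WLZ,DWXZ} for switching systems. Conditional mean-field terms were included by Mei--Wei--Yong \cite{MWY} for definite weights, and by Mei--Wang--Wei--Yong \cite{MWWY} for indefinite ones.

Less is known when the infimum is finite but not attained. In \cite{MWWY}, a minimizing family is obtained by adding $\delta\|u\|^2$ to the cost. It is then asked whether one can let $\delta\to0$ to find an optimal control, and Example 3.1 there shows that the gains may be unbounded. In finite horizon with random coefficients, Zhang--Yang--Meng \cite{ZYM} recently found an equation for the value, and showed that the regularized controls diverge in $L^2$ if the value is not attained. These results do not identify a limit of the controls.

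For deterministic problems with nonnegative cost, the missing optimal controls are impulsive distributions; see Francis \cite{Fr}, Hautus--Silverman \cite{HS} and Willems--Kitap\c{c}i--Silverman \cite{WKS}. The associated Lur'e equations are studied in Reis \cite{Re}. Enlarged classes of stochastic controls have been used in particular models of optimal liquidation \cite{AKU,CFX}. We know of no general existence theorem under multiplicative noise or switching. The difficulty is that an impulse also enters the noise, where it can create infinite variance.

We use the model of \cite{MWWY}. Let $W$ be a one-dimensional Brownian motion, and $\al$ a Markov chain on $\cM=\{1,\dots,m_0\}$ with generator $(\lambda_{ij})$. Their augmented filtrations $(\cF^W_t)$ and $(\cF^\al_t)$ are independent. Each is generated by its process and an initial $\sigma$-field, which records the past when a positive initial time is shifted to $0$. We suppose that $\cF_0^W$ carries a fair sign $\vartheta=\pm1$ and that $\al(0)$ charges every regime, so that all initial regimes are treated together. Put $\cF_t=\cF^W_t\vee\cF^\al_t$ and $\dbE^\al_t=\dbE[\,\cdot\,|\cF^\al_t]$. For $x\in L^2(\cF_0;\dbR^n)$, the state equation is
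\begin{equation}\label{state0}
\begin{aligned}
dX={}&\{AX+\bar A\dbE^\al_tX+Bu+\bar B\dbE^\al_tu+b\}\,dt\\
&+\{CX+\bar C\dbE^\al_tX+Du+\bar D\dbE^\al_tu+\sigma\}\,dW,\qquad X(0)=x.
\end{aligned}
\end{equation}
Writing $z=(X,u)\in\dbR^{n+m}$, the cost is
\begin{equation}\label{cost0}
J(x;u)=\dbE\int_0^\infty\Big[\lan\bQ z,z\ran+\lan\bar\bQ\,\dbE^\al_tz,\dbE^\al_tz\ran+2\lan\ell,z\ran\Big]dt,
\qquad \bQ=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}.
\end{equation}
All matrices are evaluated at $\al(t)$. The weights $\bQ,\bar\bQ$ are symmetric, with no sign condition. A progressively measurable solution $z$ of \eqref{state0} is an {\it admissible pair} if $\dbE\int_0^\infty|z|^2dt<\infty$.

\smallskip
\noindent{\bf Problem (MF-LQ)$^\infty$.} Minimize $J(x;u)$ over the admissible pairs.
\smallskip

The infimum is denoted by $V(x)$. The problem is {\it finite} if $V(x)>-\infty$ for all $x$. It is {\it homogeneous} if $b,\sigma,\ell$ vanish, and we then write $J^0$ and $V^0$.

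Assuming stabilizability, we show that finiteness alone yields a generalized optimal control (Theorem \ref{main}). It obeys an implicit feedback law $\Gamma z=v$, which need not be solvable for $u$. We then determine exactly when all minimizing sequences converge (Theorem \ref{conv}). In that case the limit asked for in \cite{MWWY} exists: the regularized controls converge as generalized processes, and the graphs of their gains converge as subspaces. Otherwise the regularized controls can diverge (Example \ref{ex2}), and a modified regularization converges. Theorem \ref{path} locates the impulses for homogeneous problems.

The main tool is a triangular decomposition of the zero-cost dynamics into fast and slow layers. The noise created by an impulse enters only lower layers, where it is removed in turn. We find the decomposition by facial reduction, a method of Borwein--Wolkowicz \cite{BW}. Approximating impulses by high gain goes back to the deterministic theory \cite{Wi}, and our notion of convergence is modelled on the $S$-transform of white noise analysis \cite{HKPS}.

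Section 2 sets up notation and defines generalized processes. Section 3 gives the structure of finite problems. Section 4 contains the main theorems and two examples, and Section 5 concludes.

\section{Preliminaries}

Let $\cH$ be the Hilbert space of progressively measurable processes with $\|v\|^2=\dbE\int_0^\infty|v|^2dt<\infty$. The dimension of the values will be clear from the context. The letter $K$ denotes constants that may change.

\smallskip
\noindent{\bf (A1).} The matrices in \eqref{state0}--\eqref{cost0} are deterministic functions on $\cM$, and $b,\sigma,\ell\in\cH$.

\subsection{Orthogonal decomposition}

As in \cite{MWY,MWWY}, write $v=v_1+v_2$ with $v_2(t)=\dbE^\al_tv(t)=\dbE[v(t)|\cF^\al_\infty]$. A {\it mode} is a pair $a=(k,i)\in\{1,2\}\times\cM$. A family of matrices $H=(H_a)$ acts on processes, and on initial states, by
$$Hv=H_{(1,\al(t))}v_1+H_{(2,\al(t))}v_2.$$
Set $A_{(1,i)}=A(i)$ and $A_{(2,i)}=A(i)+\bar A(i)$, and likewise for the other matrices. With $E=(I_n,0)$, $F_a=(A_a,B_a)$ and $G_a=(C_a,D_a)$, the problem reads
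$$X=Ez,\qquad dX=(Fz+b)dt+(Gz+\sigma)dW,\qquad J=\lan\bQ z,z\ran_\cH+2\lan\ell,z\ran_\cH .$$
The Brownian integral contributes only to $X_1$.

From each mode $a=(k,i)$ we draw {\it edges} $e:a\to a'$ carrying matrices $T_e$. One edge goes to $(1,i)$ and carries $G_a$. For each $j\ne i$, one goes to $(k,j)$ and carries $\sqrt{\lambda_{ij}}\,E$. Put $\widetilde F_a=F_a+\frac12\lambda_{ii}E$. For a family $P$ of symmetric $n\times n$ matrices, let
$$\sL_a(P)=E^\top P_a\widetilde F_a+\widetilde F_a^\top P_aE+\sum_{e:a\to a'}T_e^\top P_{a'}T_e .$$
We shall use the linear matrix inequality
\begin{equation}\label{LMI}
N_a(P):=\bQ_a+\sL_a(P)\ge0\qquad\text{for every mode }a.
\end{equation}
For any symmetric family $P$ and any admissible pair, It\^o's formula and orthogonality give
\begin{equation}\label{ito}
J(x;u)=\dbE\lan Px,x\ran+\lan N(P)z,z\ran_\cH+2\lan\ell^P,z\ran_\cH+\dbE\int_0^\infty\lan P_{(1,\al)}\sigma,\sigma\ran dt,
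\end{equation}
where $\ell^P_k=\ell_k+E^\top P_{(k,\al)}b_k+G_{(k,\al)}^\top P_{(1,\al)}\sigma_k$.

\subsection{Stabilizability and damping}

By \cite[Proposition 2.2]{MWWY}, $L^2$-stabilizability is equivalent to the following condition.

\smallskip
\noindent{\bf (A2).} There are $\widehat\Theta_a\in\dbR^{m\times n}$ and $H_a>0$ such that $\sL_a(H)$ is negative definite on the graph of $\widehat\Theta_a$, for every $a$.
\smallskip

We assume (A1)--(A2) throughout. Taking $u-\widehat\Theta X$ as the control is a linear change of the coordinates $z$ in each mode. We make this change, as does \cite{MWWY} before regularizing, so that $\widehat\Theta=0$.

We need an estimate for systems whose state is reset at switches. Let $U_a$ be Euclidean spaces. For $a=(k,i)$, take linear maps $\mathsf A_a:U_a\to U_a$, $\mathsf C_a:U_a\to U_{(1,i)}$ and $\mathsf J^j_a:U_a\to U_{(k,j)}$. Consider
\begin{equation}\label{damp}
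\begin{cases}
dy=(\mathsf Ay-cy+\beta)dt+(\mathsf Cy+\gamma)dW&\text{between switches},\\
y(\tau)=(\mathsf J^jy)(\tau-)+\kappa^j(\tau)&\text{at a switch to }j.
\end{cases}
\end{equation}
Here $y(0)$ is square integrable, $\beta,\gamma,\kappa^j\in\cH$, and the $\kappa^j$ are predictable. These data take values in the spaces that keep $y_k(t)\in U_{(k,\al(t))}$. With $c=0$ and no forcing, the moments $\Sigma_{(k,i)}=\dbE[y_ky_k^\top\one_{\al=i}]$ solve $\Sigma'=\cK\Sigma$, where
\begin{equation}\label{moment}
(\cK\Sigma)_a=\widetilde{\mathsf A}_a\Sigma_a+\Sigma_a\widetilde{\mathsf A}_a^\top+\sum_{e:a'\to a}\mathsf T_e\Sigma_{a'}\mathsf T_e^\top,
\qquad\widetilde{\mathsf A}_a=\mathsf A_a+\tfrac12\lambda_{ii}I.
\end{equation}
The edge matrices $\mathsf T_e$ are defined like $T_e$, with $\mathsf C$ and $\mathsf J^j$ in place of $G$ and $E$. We call $(\mathsf A,\mathsf C,\mathsf J)$ {\it bounded} if $\sup_{t\ge0}\|e^{t\cK}\|<\infty$. Since $e^{t\cK}$ preserves positivity, this holds if $\cK\Sigma\le0$ for some positive definite family $\Sigma$.

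\begin{lemma}\label{damping}
Let $(\mathsf A,\mathsf C,\mathsf J)$ be bounded. Fix $y(0)$ and the forcing, put $\phi^2=\dbE(|\beta|^2+|\gamma|^2+\sum_j|\kappa^j|^2)$, and let $y^c$ solve \eqref{damp} for $c>0$. Then
\begin{equation}\label{est}
c^2\|y^c\|^2\le K\big(c\,\dbE|y(0)|^2+(1+c)\|\phi\|_{L^2}^2\big),
\end{equation}
with $K$ independent of $c$ and the data. Moreover, $\|y^c\|\to0$ as $c\to\infty$, and $c\|y^c\|\to0$ as $c\to0$.
\end{lemma}

\begin{proof}
Let $\mu=\dbE|y^c|^2$. The moments satisfy $\Sigma'=(\cK-2c)\Sigma+O(\sqrt\mu\,\phi+\phi^2)$. Hence
$$\mu(t)\le Ke^{-2ct}\mu(0)+K\int_0^te^{-2c(t-s)}(\sqrt\mu\,\phi+\phi^2)(s)\,ds .$$
Integrate over $[0,T]$, use Young's inequality and let $T\to\infty$. This gives \eqref{est} and the first limit.

If the forcing vanishes after a time $T$, then $\mu$ is bounded on $[0,T]$ uniformly in $c$, and so $\|y^c\|^2=O(1/c)$ as $c\to0$. In general, split the forcing at $T$. By linearity and \eqref{est},
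$\limsup_{c\to0}c\|y^c\|\le K\|\phi\|_{L^2(T,\infty)}$. Now let $T\to\infty$.
\end{proof}

By (A2), the system $(A+cI,C,I)$ is bounded for some $c>0$. Thus \eqref{est} applies to the uncontrolled state equation with any square integrable forcing. In particular, every $u\in\cH$ gives an admissible pair.

\subsection{Generalized processes}

For $i\ne j$, let $M_{ij}$ be the compensated number of switches from $i$ to $j$. A {\it test} is a triple $h=(\zeta,f,g)$, where $\zeta$ is bounded and $\cF_0$-measurable, and $f,g_{ij}\in C_c^\infty(\dbR)$. It defines the $L^2$-bounded martingale
$$d\cE=\cE(t-)\Big(f\,dW+\sum_{i\ne j}g_{ij}\,dM_{ij}\Big),\qquad\cE(0)=\zeta .$$
The {\it transform} of $v\in\cH$ is
$$\hat v^h_{(k,i)}(t)=\dbE\big[\cE(t)v_k(t)\one_{\al(t)=i}\big],\qquad t\ge0,$$
extended by zero to $t<0$. We often omit $h$. Note that $\|\hat v\|_{L^2(\dbR)}\le K_h\|v\|$ and $(\widehat{Hv})_a=H_a\hat v_a$.

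The transforms determine $v$, because the variables $\cE(t)$ are total in $L^2(\cF_t)$. For the Brownian factor this is standard. For the chain, a product $\prod_l\varphi_l(\al(t_l))$ with $\varphi_l>0$ is the terminal value of such a martingale with bounded deterministic $g$, and $g$ can be approximated by smooth functions.

Let $\sS'_+$ be the space of tempered distributions supported in $[0,\infty)$, and let $\dirac_\tau$ be the Dirac mass at $\tau$. Put $\lambda^g_{ij}=\lambda_{ij}(1+g_{ij})$ for $i\ne j$, and $\lambda^g_{ii}=-\sum_{j\ne i}\lambda^g_{ij}$. By It\^o's formula, every admissible pair satisfies
\begin{equation}\label{trans}
\cT^h\hat z=\mathfrak b^h ,
\end{equation}
where, for $a=(k,i)$,
\begin{align*}
(\cT^h\hat z)_a&=E\hat z_a'-F_a\hat z_a-\one_{k=1}f\sum_{l=1}^2G_{(l,i)}\hat z_{(l,i)}-\sum_j\lambda^g_{ji}E\hat z_{(k,j)},\\
\mathfrak b^h_a&=\dbE[\zeta x_k\one_{\al(0)=i}]\,\dirac_0+\hat b_a+\one_{k=1}f\sum_{l=1}^2\hat\sigma_{(l,i)} .
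\end{align*}

\begin{definition}
(1) A sequence $z^\nu\in\cH$ {\it converges as a generalized process} if its transforms converge in $\sS'_+$ for every test $h$. The family $(\hat z^h)_h$ of limits is called a {\it generalized process}.

(2) An {\it optimal generalized pair at $x$} is the limit, in this sense, of admissible pairs $z^\nu=(X^\nu,u^\nu)$ with $J(x;u^\nu)\to V(x)>-\infty$.

(3) An {\it implicit strategy} $(\Gamma,v)$ consists of matrices $\Gamma_a\in\dbR^{m\times(n+m)}$ of rank $m$ and a process $v\in\cH$ such that
\begin{equation}\label{closed}
\cT^h\hat z=\mathfrak b^h,\qquad\Gamma\hat z=\hat v^h
\end{equation}
has a unique solution in $\sS'_+$ for every $x$ and $h$. It is {\it optimal} if, for every $x$, these solutions form an optimal generalized pair.
\end{definition}

An ordinary feedback law $u=\Theta X+v$ corresponds to $\Gamma=(-\Theta,I)$.

\section{Finiteness}

In this section we describe the kernel of $N(P)$ when $P$ represents the value. The description uses the following structure.

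\begin{definition}\label{stair}
Let $P$ solve \eqref{LMI}. A {\it staircase} for $P$ consists of orthogonal decompositions $\dbR^n=U^1_a\oplus\dots\oplus U^d_a$ and matrices $L_a\in\dbR^{(n+m)\times n}$ with $N_a(P)L_a=0$, subject to the conditions below. Put $\cV^p_a=U^1_a\oplus\dots\oplus U^p_a$ and $\cV^0_a=\{0\}$, and let $\pi^p_a$ be the orthogonal projection onto $U^p_a$. Each layer $p$ is nonzero in at least one mode, and is of one of two types.

\smallskip
{\it Fast:} for all $a$, all $w\in U^p_a$ and all edges $e:a\to a'$,
$$EL_aw\in\cV^{p-1}_a,\qquad F_aL_aw-w\in\cV^{p-1}_a,\qquad T_eL_aw\in\cV^{p-1}_{a'} .$$

{\it Slow:} for all $a$, all $w\in U^p_a$ and all edges $e:a\to a'$,
$$EL_aw-w\in\cV^{p-1}_a,\qquad F_aL_aw\in\cV^p_a,\qquad T_eL_aw\in\cV^p_{a'},$$
and the following system on the spaces $U^p_a$, $a=(k,i)$, is bounded:
\begin{equation}\label{layer}
\mathsf A_a=\pi^p_aF_aL_a,\qquad\mathsf C_a=\pi^p_{(1,i)}G_aL_a,\qquad\mathsf J^j_a=\pi^p_{(k,j)}EL_a .
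\end{equation}
\end{definition}

Clearly $d\le2nm_0$. The matrix $(sE-F_a)L_a$ is block triangular, with diagonal blocks $-I$ or $sI-\mathsf A_a$. It is invertible for large $s$, so $L_a$ is injective.

\begin{theorem}\label{finite}
Under {\rm(A1)--(A2)}, the homogeneous problem is finite if and only if \eqref{LMI} has a solution. In that case \eqref{LMI} has a greatest solution $P$, and $V^0(x)=\dbE\lan Px,x\ran$. This solution admits a staircase, and no other solution does.
\end{theorem}

The link between finiteness and \eqref{LMI} is of a known type \cite{AZM,LZA}; the staircase is what we shall need. The proof has three steps.

\begin{lemma}\label{feas}
If Problem {\rm(MF-LQ)$^\infty$} is finite, then so is the homogeneous problem, and \eqref{LMI} has a solution.
\end{lemma}

\begin{proof}
The first claim follows from $J(x;u)+J(-x;-u)=2J^0(x;u)+2J(0;0)$.

Start $\al$ at $i$, let $y\in\dbR^n$, and use controls adapted to the natural filtration of $(W,\al)$. Let problem $(2,i)$ be the homogeneous problem with $x=y$. Let problem $(1,i)$ be the same problem with all barred matrices deleted. Multiplication of the state and control by $\vartheta$ embeds the latter in the homogeneous problem, so both are finite. After $\delta\|u\|^2$ is added, their minimizers are linear in $y$. Letting $\delta\downarrow0$, we see that the value of problem $a$ is a quadratic form $\lan P_ay,y\ran$. It is approached, uniformly for $|y|=1$, by controls linear in $y$.

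In problem $(2,i)$, use a constant control $u_0$ on $[0,t]$. Afterwards use the sum over $k=1,2$ of the shifted nearly optimal controls of problem $(k,\al(t))$, with initial states $X_k(t)$. Condition on $\al$ and on the increments of $W$ after $t$. The first response has conditional mean zero, and the second is measurable, so their costs add. Therefore
$$\lan P_{(2,i)}y,y\ran\le\dbE\int_0^t\lan\bQ z,z\ran ds+\dbE\lan PX(t),X(t)\ran
=\lan P_{(2,i)}y,y\ran+\dbE\int_0^t\lan N(P)z,z\ran ds .$$
Divide by $t$ and let $t\downarrow0$. Since $(y,u_0)$ is arbitrary, $N_{(2,i)}(P)\ge0$. The same argument within problem $(1,i)$, with a single response, gives $N_{(1,i)}(P)\ge0$.
\end{proof}

\begin{lemma}\label{build}
Let $P$ solve \eqref{LMI}, and suppose that no other solution $P'$ satisfies $P'\ge P$. Then $P$ admits a staircase.
\end{lemma}

\begin{proof}
Write $N_a=N_a(P)$. Suppose that the layers constructed so far span subspaces $\cV_a$, not all equal to $\dbR^n$. It suffices to construct one more nonzero layer. Let $O_a$ be the orthogonal projection onto $\cV_a^\perp$. Put $\bar E_a=O_aE$ and $\bar F_a=O_a\widetilde F_a$, and put $\bar T_e=O_{a'}T_e$ for $e:a\to a'$. Define
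$$\mathcal N^0_a=\{z\in\ker N_a:\ \bar E_az=0,\ \ \bar T_ez=0\text{ for all edges $e$ leaving }a\}.$$

{\it Case 1: $\bar F_az\ne0$ for some $a$ and some $z\in\mathcal N^0_a$.} Take $U_a=\dbR\bar F_az$ and $L_a\bar F_az=z$, and take the zero space in the other modes. This is a fast layer.

{\it Case 2: $\bar F_a\mathcal N^0_a=\{0\}$ for all $a$.} Let $\mathcal N_a$ be the orthogonal complement of $\mathcal N^0_a$ in $\ker N_a$. Consider symmetric families with $H_a=O_aH_aO_a$. For these, $\sL_a(H)$ annihilates $\mathcal N^0_a$.

Suppose that for some such $H$ and all $a$, the form $H_a$ is positive definite on $\cV_a^\perp$ and $\sL_a(H)$ is positive definite on $\mathcal N_a$. By a Schur complement, $N_a+t\sL_a(H)$ is then positive definite on $(\mathcal N^0_a)^\perp$ for small $t>0$. It also annihilates $\mathcal N^0_a$. Thus $P+tH$ solves \eqref{LMI}, contrary to the hypothesis.

Hence the linear space of families $(H_a|_{\cV_a^\perp},\sL_a(H)|_{\mathcal N_a})_a$ misses the open cone of positive definite families. By separation, there are $\Xi_a,Z_a\ge0$, not all zero, with ranges in $\cV_a^\perp$ and $\mathcal N_a$ respectively, such that
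\begin{equation}\label{cert}
\bar F_aZ_a\bar E_a^\top+\bar E_aZ_a\bar F_a^\top+\sum_{e:a'\to a}\bar T_eZ_{a'}\bar T_e^\top=-\Xi_a\qquad\text{for all }a.
\end{equation}
Put $\Sigma_a=\bar E_aZ_a\bar E_a^\top$, and let $U_a\subset\cV_a^\perp$ be its range. Suppose that all $U_a$ are zero. Then $\bar E_aZ_a=0$, and \eqref{cert} forces $\Xi_a=0$ and $\bar T_eZ_{a'}=0$. So the range of $Z_a$ lies in $\mathcal N^0_a\cap\mathcal N_a=\{0\}$, a contradiction. Thus some $U_a$ is nonzero.

On $U_a$ define $L_a=Z_a\bar E_a^\top\Sigma_a^\dagger$, where $\dagger$ denotes the pseudoinverse. Then
$$N_aL_a=0,\qquad\bar E_aL_a=I\text{ on }U_a,\qquad L_a\Sigma_a=Z_a\bar E_a^\top,\qquad L_a\Sigma_aL_a^\top\le Z_a .$$
It follows from \eqref{cert} that
\begin{equation}\label{lyap}
\Psi_a:=\bar F_aL_a\Sigma_a+\Sigma_a(\bar F_aL_a)^\top+\sum_{e:a'\to a}\bar T_eL_{a'}\Sigma_{a'}(\bar T_eL_{a'})^\top\le0 .
\end{equation}
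Let $\xi\perp U_a$. The first two terms contribute nothing to $\lan\Psi_a\xi,\xi\ran$, and the others contribute nonnegative amounts. These amounts therefore vanish, which gives $\bar T_eL_{a'}U_{a'}\subset U_a$. Since $\Psi_a\le0$, we also get $\Psi_a\xi=0$. Hence $\Sigma_a(\bar F_aL_a)^\top\xi=0$, that is, $\bar F_aL_aU_a\subset U_a$.

We have proved the inclusions for a slow layer. Inequality \eqref{lyap} now says that $\cK\Sigma\le0$ for the system \eqref{layer}. As $\Sigma_a>0$ on $U_a$, that system is bounded.
\end{proof}

The third step shows that admissible pairs can follow the range of $L$, shifted by any given process, arbitrarily closely.

\begin{proposition}\label{approx}
Let $L$ belong to a staircase. For every $x$ and every $z^\circ\in\cH$, there are admissible pairs $z^\nu$ starting from $x$, and processes $w^\nu\in\cH$, such that
$$\|z^\nu-z^\circ-Lw^\nu\|\to0 .$$
\end{proposition}

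\begin{proof}
By exponential averaging over the past, we may assume that $z^\circ$ is absolutely continuous, with $z^\circ(0)=0$ and $\dot z^\circ\in\cH$.

{\it Step 1: an auxiliary system.} Take $\ep_1,\dots,\ep_d>0$. For a process $w$, put $w^p=\pi^pw$ and
$$\eta^{\rm f}=\sum_{p\text{ fast}}\ep_pw^p,\qquad\eta^{\rm s}=\sum_{p\text{ slow}}\ep_pw^p,\qquad\xi=ELw-\eta^{\rm f}.$$
In each mode, the map $w\mapsto\xi$ is block triangular with diagonal blocks $-\ep_pI$ or $I$. So it is invertible, and we may define $w$ by the linear system
\begin{equation}\label{cascade}
\begin{cases}
d\xi=\big(F(Lw+z^\circ)-\eta^{\rm s}+b-E\dot z^\circ\big)dt+\big(G(Lw+z^\circ)+\sigma\big)dW&\text{between switches},\\
\xi(\tau)=(ELw)(\tau-)&\text{at switches},
\end{cases}
\end{equation}
with $\xi(0)=x$.

{\it Step 2: choice of the parameters.} By Definition \ref{stair}, this system is triangular. Thus $w^{>p}:=\sum_{q>p}w^q$ solves a closed linear system that does not involve $\ep_1,\dots,\ep_p$. Suppose, by downward induction, that $\ep_{p+1},\dots,\ep_d$ are fixed and that $w^{>p}\in\cH$. Then the drift, diffusion and jump coefficients of $w^{>p}$ also belong to $\cH$. Consider
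$$y=\pi^p\xi-\pi^pELw^{>p}.$$
If $p$ is slow, then $y=w^p$, and $y$ solves \eqref{damp} for the system \eqref{layer} with $c=\ep_p$. If $p$ is fast, then $y=-\ep_pw^p$, and $y$ solves \eqref{damp} with $\mathsf A,\mathsf C,\mathsf J$ equal to zero and $c=1/\ep_p$. In both cases the initial value and the forcing are square integrable and do not depend on $\ep_1,\dots,\ep_p$. Lemma \ref{damping} therefore gives
$$w^p\in\cH,\qquad\ep_p\|w^p\|\to0\quad\text{as }\ep_p\to0 .$$
Choosing $\ep_d,\ep_{d-1},\dots,\ep_1$ in this order, we can make $\|\eta^{\rm f}\|$, $\|\eta^{\rm s}\|$ and all the $\ep_p$ as small as we wish.

{\it Step 3: the control.} Let $u\in\cH$ consist of the last $m$ components of $z^\circ+Lw$, and let $z=(X,u)$ be its admissible pair. Put $\rho=X-Ez^\circ-\xi$. Then $z-z^\circ-Lw=(\rho-\eta^{\rm f},0)$. Subtracting \eqref{cascade} from the state equation gives $\rho(0)=0$ and
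$$d\rho=\big(A(\rho-\eta^{\rm f})+\eta^{\rm s}\big)dt+C(\rho-\eta^{\rm f})dW,\qquad\rho(\tau)=\rho(\tau-)-\eta^{\rm f}(\tau-).$$
By (A2) and \eqref{est}, $\|\rho\|\le K(\|\eta^{\rm f}\|+\|\eta^{\rm s}\|)$, with $K$ independent of the $\ep_p$. The result follows from Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
If $P$ solves \eqref{LMI}, then \eqref{ito} gives
\begin{equation}\label{sandwich}
\dbE\lan Px,x\ran\le V^0(x)\le J^0(x;0).
\end{equation}
Together with Lemma \ref{feas}, this proves the first assertion. The initial states $x=\vartheta^{2-k}y\one_{\al(0)=i}$ isolate $P_{(k,i)}$, so the solutions are bounded above. The solutions above a given one thus form a compact set. One with largest total trace admits a staircase, by Lemma \ref{build}.

For any solution with a staircase, $N(P)L=0$. So \eqref{ito} and Proposition \ref{approx}, with $z^\circ=0$, give $V^0(x)=\dbE\lan Px,x\ran$. By \eqref{sandwich}, such a solution is the greatest.
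\end{proof}

\section{Solvability}

We return to the nonhomogeneous problem. Let $\cZ_0\subset\cH$ be the linear space of admissible pairs for $x=0$ and $b=\sigma=0$.

\begin{theorem}\label{main}
Under {\rm(A1)--(A2)}, the following statements are equivalent.

{\rm(i)} Problem {\rm(MF-LQ)$^\infty$} is finite.

{\rm(ii)} There is an optimal generalized pair at every initial state.

{\rm(iii)} There is an optimal implicit strategy.

{\rm(iv)} Inequality \eqref{LMI} is solvable and, for its greatest solution $P$, there is $z^\circ\in\cH$ such that
\begin{equation}\label{orth}
\ell^P+N(P)z^\circ\perp\cZ_0 .
\end{equation}

In this case, take any staircase $L$ for $P$, any matrices $\Gamma_a\in\dbR^{m\times(n+m)}$ with $\ker\Gamma_a=L_a\dbR^n$, and $v=\Gamma z^\circ$. Then $(\Gamma,v)$ is an optimal implicit strategy. For the homogeneous problem one can take $z^\circ=0$.
\end{theorem}

We first show that the closed-loop system is well posed.

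\begin{lemma}\label{cont}
Let $L$ belong to a staircase with $d$ layers, let $\ker\Gamma_a=L_a\dbR^n$, and let $v\in\cH$. Then \eqref{closed} has a unique solution $\hat z^*\in\sS'_+$ for every $x$ and $h$. If admissible pairs $z^\nu$ starting from $x$ satisfy $\|\Gamma z^\nu-v\|\to0$, then $\hat z^\nu\to\hat z^*$ in $\sS'_+$. Moreover, for $\chi\in C_c^\infty(\dbR)$ and every admissible pair $z$ starting from $x$,
\begin{equation}\label{sob}
\|\chi(\hat z-\hat z^*)\|_{H^{-d}(\dbR)}\le K_{h,\chi}\|\Gamma z-v\| .
\end{equation}
\end{lemma}

\begin{proof}
By Definition \ref{stair}, the operator $\cT^hL$ is block triangular with respect to the layers. Its off-diagonal blocks are differential operators of order at most one, whose coefficients are smooth and constant outside a compact set. A fast diagonal block equals $-I$. A slow one equals $\frac d{dt}-\mathcal A(t)$, where $\mathcal A$ is smooth and equals a constant matrix $\mathcal A_0$ outside a compact set.

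We claim that $e^{t\mathcal A_0}$ is bounded for $t\ge0$. Let $y$ solve \eqref{damp} for the system \eqref{layer}, with $c=0$ and no forcing. For a test $(\zeta,0,0)$ we have $\hat y(t)=e^{t\mathcal A_0}\hat y(0)$, and this is bounded because $\dbE|y(t)|^2$ is. Take $\zeta=\vartheta^{2-k}$ and $y(0)=\zeta w\one_{\al(0)=i}$, with $w\in U^p_{(k,i)}$. The resulting vectors $\hat y(0)$ span the layer, which proves the claim.

By variation of constants, $y'-\mathcal Ay=\psi$ has a unique solution among distributions supported in $[0,\infty)$. It depends continuously on $\psi$ in $\sD'(\dbR)$ and in each $H^s_{\rm loc}(\dbR)$. It also satisfies
$$y=(\one_{t\ge0}e^{t\mathcal A_0})*\big(\psi+(\mathcal A-\mathcal A_0)y\big).$$
The factor $\mathcal A-\mathcal A_0$ has compact support, and convolution with a fixed element of $\sS'_+$ is sequentially continuous on $\sS'_+$. Hence $\psi\mapsto y$ is sequentially continuous on $\sS'_+$.

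Solving from layer $d$ down to layer $1$, we conclude that $\cT^hL$ has a sequentially continuous inverse on $\sS'_+$. Each layer after the first loses at most one derivative. So the inverse is also continuous from $H^{-1}_{\rm loc}$ to $H^{-d}_{\rm loc}$. Writing $\hat z=\Gamma^\dagger\hat v+L\hat w$, we find the unique solution of \eqref{closed}:
$$\hat z^*=\Gamma^\dagger\hat v+L(\cT^hL)^{-1}\big(\mathfrak b^h-\cT^h\Gamma^\dagger\hat v\big).$$
By \eqref{trans}, the transform of any admissible pair $z$ is given by the same formula with $\Gamma z$ in place of $v$. Subtraction proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) hold by definition.

(i)$\Rightarrow$(iv). By Lemma \ref{feas} and Theorem \ref{finite}, the greatest solution $P$ exists. Put $N=N(P)$ and $Y_a=N_a^{1/2}$. Fix an admissible pair $z^\flat$. By \eqref{ito}, the function
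$$z\mapsto\|Yz\|^2+2\lan Nz^\flat+\ell^P,z\ran_\cH$$
is bounded below on $\cZ_0$. Scaling $z$ shows that $|\lan\ell^P,z\ran_\cH|\le K\|Yz\|$ on $\cZ_0$. By the Riesz theorem, there is $y$ in the closure of $Y\cZ_0$ with $\lan\ell^P,z\ran_\cH=\lan y,Yz\ran_\cH$ on $\cZ_0$. There are finitely many modes, so $z^\circ=-Y^\dagger y$ belongs to $\cH$. It satisfies \eqref{orth}.

(iv)$\Rightarrow$(iii). Two admissible pairs starting from $x$ differ by an element of $\cZ_0$. By \eqref{ito} and \eqref{orth}, the quantity $J(x;u)-\|Y(z-z^\circ)\|^2$ therefore depends only on $x$. Theorem \ref{finite} provides a staircase. Since $YL=0$ and $\Gamma L=0$, the pairs of Proposition \ref{approx} satisfy $Y(z^\nu-z^\circ)\to0$ and $\Gamma z^\nu\to v$ in $\cH$. The first limit shows that
\begin{equation}\label{gap}
J(x;u)=V(x)+\|Y(z-z^\circ)\|^2,\qquad V(x)>-\infty,
\end{equation}
and that $z^\nu$ is a minimizing sequence. By the second limit and Lemma \ref{cont}, it converges to the solution of \eqref{closed}.
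\end{proof}

\begin{remark}
The generalized notion of optimality extends the usual one. Suppose that an optimal generalized pair is the transform of some $z=(X,u)\in\cH$. By uniqueness for the differential equation \eqref{trans} with $\hat u$ given, $X$ is the state driven by $u$. By \eqref{gap}, all transforms of $Y(z-z^\circ)$ vanish. Hence $u$ is an ordinary optimal control.
\end{remark}

We now turn to the question raised in \cite{MWWY}. For a finite problem, let $z_\delta=(X_\delta,u_\delta)$ minimize $J+\delta\|u\|^2$. By \cite[Proposition 3.3 and Theorem 3.4]{MWWY}, these pairs are minimizing as $\delta\downarrow0$, and $u_\delta=\Theta_\delta X_\delta+v_\delta$ for a stabilizer $\Theta_\delta$. In our notation, the Riccati equations there provide a family $P_\delta$ such that
\begin{equation}\label{ARE}
N_a(P_\delta)+\delta\operatorname{diag}(0,I_m)\ \text{ is nonnegative and annihilates the graph of }\Theta_{\delta,a}.
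\end{equation}

\begin{theorem}\label{conv}
Assume {\rm(A1)--(A2)} and that Problem {\rm(MF-LQ)$^\infty$} is finite. Let $P,\Gamma,v$ be as in Theorem \ref{main}. Fix $x$, and let $z^*$ be the generalized pair given by \eqref{closed}.

{\rm(1)} We have $\rank N_a(P)\le m$ for all $a$, and the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\rank N_a(P)=m$ for all $a$;
\item[\rm(b)] every minimizing sequence at $x$ converges as a generalized process;
\item[\rm(c)] the optimal generalized pair at $x$ is unique.
\end{itemize}

{\rm(2)} Under {\rm(a)}, every admissible pair starting from $x$ satisfies
$$\|\chi(\hat z-\hat z^*)\|^2_{H^{-d}(\dbR)}\le K_{h,\chi}\big(J(x;u)-V(x)\big)$$
for all tests $h$ and all $\chi\in C_c^\infty(\dbR)$. As $\delta\downarrow0$, the pairs $z_\delta$ converge to $z^*$ as generalized processes, and the graph of $\Theta_{\delta,a}$ converges to $\ker\Gamma_a$ in the Grassmannian.

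{\rm(3)} In all cases, the cost $J+\|\Gamma z-v\|^2$ has the same value as $J$ and satisfies {\rm(a)}. Its regularized optimal pairs are minimizing for $J$ and converge to $z^*$. The graphs of their gains converge to $\ker\Gamma_a$.
\end{theorem}

\begin{proof}
(1) The kernel of $N_a(P)$ contains the $n$-dimensional space $\ker\Gamma_a$. This gives the bound on the rank, and shows that (a) means $\ker N_a(P)=\ker\Gamma_a$ for all $a$. Under (a), identity \eqref{gap} gives
\begin{equation}\label{coer}
\|\Gamma z-v\|^2\le K\big(J(x;u)-V(x)\big).
\end{equation}
Then (b) follows from Lemma \ref{cont}. Interlacing two minimizing sequences shows that (b) implies (c).

Suppose that (a) fails at $a=(k,i)$. Choose $z_0\in\ker N_a(P)$ with $\Gamma_az_0\ne0$, and put
$$\tilde z(t)=\vartheta^{2-k}z_0\one_{\al(t)=i}\one_{t\le1}.$$
Then $N(P)\tilde z=0$, so $z^\circ+\tilde z$ also satisfies \eqref{orth}. By Theorem \ref{main}, $(\Gamma,v+\Gamma\tilde z)$ is another optimal implicit strategy. Its generalized pair differs from $z^*$ because $\Gamma\tilde z\ne0$. Thus (c) fails.

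(2) The estimate follows from \eqref{sob} and \eqref{coer}, and the convergence of $z_\delta$ follows from (1). By \eqref{ito} and \eqref{ARE}, $P_\delta$ represents the value of the regularized homogeneous problem. These values decrease to $V^0$, so $P_\delta\to P$. By \eqref{ARE}, every limit point of the graphs is an $n$-dimensional subspace of $\ker N_a(P)$. Under (a) it must be $\ker\Gamma_a$.

(3) Up to a constant, the new cost has the form \eqref{cost0}, with weights $\bQ_a+\Gamma_a^\top\Gamma_a$. The pairs of Proposition \ref{approx} show that its value is $V$. In \eqref{LMI}, the matrix $N_a(P)$ becomes $N_a(P)+\Gamma_a^\top\Gamma_a$, whose kernel is $\ker\Gamma_a$. So $L$ is still a staircase for $P$, and $P$ is still the greatest solution by Theorem \ref{finite}. Condition (a) holds, and \eqref{orth} holds with the same $z^\circ$. Now apply (2). A minimizing family for the new cost is minimizing for $J$, since the added term is nonnegative.
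\end{proof}

\begin{remark}
Condition (a) holds if $Q_a>0$, $S_a=0$, $R_a\ge0$ and $B_a$ is injective in every mode. Indeed, then $P\ge0$. On $\ker\widetilde F_a$, which has dimension at least $m$, the form $N_a(P)$ dominates $\lan Q_aEz,Ez\ran$. This is positive unless $z=0$.
\end{remark}

The next result describes a minimizing sequence along each path of the chain. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the switching times. For a test with $g=0$, put $\check v_k(t)=\dbE[\cE(t)v_k(t)|\cF^\al_\infty]$ for $t\ge0$, extended by zero.

\begin{theorem}\label{path}
Assume {\rm(A1)--(A2)}, and let the problem be homogeneous and finite. For every $x$ there is a minimizing sequence $z^\nu$, convergent as a generalized process, with the following property. For each test with $g=0$, almost surely,
$$\check z^\nu\longrightarrow z^{\rm reg}+\sum_{l:\,\tau_l<\infty}\ \sum_{s=0}^{2n-1}c_{l,s}\,\dirac^{(s)}_{\tau_l}\qquad\text{in }\sD'(\dbR).$$
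Here the $c_{l,s}$ are random vectors, and $z^{\rm reg}$ is smooth up to the endpoints on each interval between switches. In particular, $(\dbE^\al_tX^\nu,\dbE^\al_tu^\nu)$ has an almost sure limit of this form, and for it only $s\le n-1$ occurs.
\end{theorem}

\begin{proof}
Use the construction of Proposition \ref{approx} with $z^\circ=0$. Arrange that $\ep^\nu_p\to0$ for all $p$ and that $\sum_\nu\|z^\nu-Lw^\nu\|<\infty$. By the conditional Cauchy--Schwarz inequality, $\check z^\nu-L\check w^\nu\to0$ in $L^2(\dbR)$ almost surely. It remains to study $\check w^\nu$ for a fixed path of $\al$.

Say that distributions supported in $[\tau,\infty)$ converge {\it tamely} if they converge both in $\sD'(\dbR)$ and in $C^\infty(\tau,\infty)$. Tame convergence is preserved by differentiation, by integration from the left, and by multiplication by functions that converge in $C^\infty(\dbR)$. It is therefore preserved by solving linear differential equations whose coefficients converge in $C^\infty(\dbR)$.

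It is also preserved, with the same limit, by convolution with $k_\ep(t)=\ep^{-1}e^{-t/\ep}\one_{t\ge0}$ as $\ep\to0$. To see this, fix $r>0$. Use a cutoff to split the sequence into a part converging in $C^\infty(\dbR)$ and a part supported in $[\tau,\tau+r]$. The second part is bounded in some negative Sobolev space. Its convolution with $k_\ep$ thus tends to zero, with all derivatives, on $[\tau+2r,\infty)$.

Suppose that $\check\xi^\nu(\tau_l)$ converges; for $l=0$ it is constant in $\nu$. On $[\tau_l,\tau_{l+1})$, the function $\check w^\nu$ solves the differential equation obtained from \eqref{cascade} by replacing $dW$ with $f\,dt$ in the component $k=1$. Continue this solution to $[\tau_l,\infty)$ with the regime frozen, and extend it by zero to the left. Its initial condition becomes the source $\check\xi^\nu(\tau_l)\dirac_{\tau_l}$.

Now solve from layer $d$ downwards. The right side in each layer consists of the source and a first-order differential operator applied to the higher layers. A fast layer is solved by convolution with $-k_{\ep_p}$. A slow layer is a linear differential equation whose smooth coefficients converge as $\ep_p\to0$. Hence the extended solutions converge tamely.

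Their limit is a smooth function on $[\tau_l,\infty)$ plus derivatives of $\dirac_{\tau_l}$. The first nonzero layer contains at most $\dirac_{\tau_l}$, and each further one raises the order by at most one. In a fixed regime at most $2n$ layers are nonzero. In the closed subsystem $k=2$, at most $n$ are nonzero.

Tame convergence allows us to cut off at $\tau_{l+1}$. It also shows that $\check\xi^\nu(\tau_{l+1})=(EL\check w^\nu)(\tau_{l+1}-)$ converges. This completes the induction, and only finitely many switches occur in bounded time. For the last assertion take $\zeta=1$ and $f=0$.
\end{proof}

We do not claim uniform integrability in Theorem \ref{path}. A switch during an approximate impulse is unlikely, but it may meet a large state. Such events can contribute to the transforms $\hat z^*$ without appearing in the almost sure limit.

We close with two examples in which all barred matrices and $b,\sigma,\ell$ vanish. Superscripts denote coordinates. The first explains why we test in the random variable as well as in time.

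\begin{example}\label{ex1}
Take one regime, $n=m=2$, $x=(1,0)$, and
$$dX^1=(-X^1+u^1)dt,\qquad dX^2=(-X^2+u^2)dt+u^1dW,\qquad J=\dbE\int_0^\infty|X|^2dt .$$
The solution $P=0$ has a staircase with $Lw=(0,w)$ and two fast layers, $U^1=\dbR(0,1)$ and $U^2=\dbR(1,0)$. So $V=0$, condition (a) holds, and the optimal implicit law is $X=0$. For the test $(1,f,0)$, equation \eqref{closed}, summed over $k$, gives
$$\hat u^1=-\dirac_0,\qquad\hat u^2=f(0)\dirac_0 .$$
Formally, $u^2$ is an impulse whose size is the white noise $\dot W(0)$.

Let $\varphi\in C_c^\infty(\dbR)$ with $\varphi(0)=1$. For any minimizing sequence, put $I_\nu=\int_0^\infty\varphi\,(u^\nu)^2dt$, where $(u^\nu)^2$ is the second coordinate. By Theorem \ref{conv}, $\dbE[\cE(\infty)I_\nu]\to f(0)$. Therefore
$$\liminf_\nu\dbE|I_\nu|^2\ge f(0)^2\exp\Big(-\int_0^\infty f^2dt\Big)\qquad\text{for all }f\in C^\infty_c(\dbR).$$
The right side is unbounded in $f$. So $\dbE|I_\nu|^2\to\infty$, and no minimizing sequence is even bounded as a mean-square random distribution.
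\end{example}

The second example shows that the extra penalty in Theorem \ref{conv}(3) cannot be dropped, even without Brownian noise.

\begin{example}\label{ex2}
Let $n=2$, $m=1$, $\cM=\{1,2\}$, $\lambda_{12}=1$ and $\lambda_{21}=0$. The dynamics and running costs are
$$\begin{array}{llll}
\text{regime 1:}&\dot X^1=0,&\dot X^2=u,&\text{cost }0;\\[2pt]
\text{regime 2:}&\dot X^1=X^2,&\dot X^2=-X^1-\sqrt2X^2+u,&\text{cost }|X^1|^2 .
\end{array}$$
Zero is a stabilizer, and the problem is finite. Put $\varkappa=(1+1/\delta)^{1/4}$. The regularized Riccati equation in regime 2 gives
$$P_\delta(2)_{12}=\delta(\varkappa^2-1),\qquad P_\delta(2)_{22}=\sqrt2\,\delta(\varkappa-1).$$
In regime 1 it reads $P_\delta(2)-P_\delta(1)=\delta^{-1}P_\delta(1)BB^\top P_\delta(1)$, with $B=(0,1)^\top$. For $\theta=P_\delta(1)_{22}/\delta>0$, this yields
$$\theta(1+\theta)=\sqrt2(\varkappa-1),\qquad(1+\theta)P_\delta(1)_{12}=\delta(\varkappa^2-1).$$
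So the regularized feedback in regime 1 is $u=-\theta\big(X^2+\frac{\varkappa+1}{\sqrt2}X^1\big)$. For $x=(1,0)$, on the event $\al(0)=1$,
$$X^2_\delta(t)=-\frac{\varkappa+1}{\sqrt2}\big(1-e^{-\theta t}\big)\longrightarrow-\infty\quad\text{as }\delta\downarrow0,\qquad0<t<\tau_1 .$$
The transform of this coordinate in regime 1, for the test $(1,0,0)$, is the same expression times $\mathbb P(\al(0)=1)e^{-t}$. Hence no subsequence of $z_\delta$ converges, either as a generalized process or almost surely in $\sD'(\dbR)$. The regularized controller builds up an unbounded velocity while it waits for the switch. Theorems \ref{main} and \ref{path} nevertheless provide convergent minimizing sequences.
\end{example}

\section{Concluding Remarks}

For stabilizable mean-field LQ problems with finitely many regimes, finiteness is equivalent to open-loop and to closed-loop solvability in generalized processes. This complements \cite[Theorem 4.1]{MWWY}, which characterizes solvability in square integrable controls. The convergence is weak, and Example \ref{ex1} shows that mean-square convergence after testing in time is not available in general.

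Two restrictions remain. The pathwise description in Theorem \ref{path} is proved only for homogeneous problems, since rough data would have to be differentiated and then evaluated at switching times. Also, the offset $z^\circ$ in the nonhomogeneous case comes from the Riesz theorem, and we have not given a formula for it.

\begin{thebibliography}{99}

\bibitem{AKU} J.~Ackermann, T.~Kruse and M.~Urusov, Reducing Obizhaeva--Wang-type trade execution problems to LQ stochastic control problems, {\it Finance Stoch.}, 28 (2024), 813--863.

\bibitem{AZM} M.~Ait Rami, X.~Y.~Zhou and J.~B.~Moore, Well-posedness and attainability of indefinite stochastic linear quadratic control in infinite time horizon, {\it Systems Control Lett.}, 41 (2000), 123--133.

\bibitem{BW} J.~M.~Borwein and H.~Wolkowicz, Regularizing the abstract convex program, {\it J. Math. Anal. Appl.}, 83 (1981), 495--530.

\bibitem{CLZ} S.~Chen, X.~Li and X.~Y.~Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, {\it SIAM J. Control Optim.}, 36 (1998), 1685--1702.

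\bibitem{CFX} X.~Cheng, G.~Fu and X.~Xia, Stochastic control problems with infinite horizon and regime switching arising in optimal liquidation with semimartingale strategies, arXiv:2602.20552.

\bibitem{DWXZ} K.~Ding, F.~Wu, J.~Xiong and X.~Zhang, Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system, arXiv:2607.24004.

\bibitem{Fr} B.~A.~Francis, The optimal linear-quadratic time-invariant regulator with cheap control, {\it IEEE Trans. Automat. Control}, 24 (1979), 616--621.

\bibitem{HS} M.~L.~J.~Hautus and L.~M.~Silverman, System structure and singular control, {\it Linear Algebra Appl.}, 50 (1983), 369--402.

\bibitem{HKPS} T.~Hida, H.-H.~Kuo, J.~Potthoff and L.~Streit, {\it White Noise: An Infinite Dimensional Calculus}, Kluwer, 1993.

\bibitem{LZA} X.~Li, X.~Y.~Zhou and M.~Ait Rami, Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon, {\it J. Global Optim.}, 27 (2003), 149--175.

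\bibitem{MWWY} H.~Mei, R.~Wang, Q.~Wei and J.~Yong, Infinite horizon mean-field linear-quadratic optimal control problems with switching and indefinite-weighted costs, arXiv:2503.17622.

\bibitem{MWY} H.~Mei, Q.~Wei and J.~Yong, Linear-quadratic optimal control for mean-field stochastic differential equations in infinite-horizon with regime switching, arXiv:2501.00981.

\bibitem{Re} T.~Reis, Lur'e equations and even matrix pencils, {\it Linear Algebra Appl.}, 434 (2011), 152--173.

\bibitem{SY} J.~Sun and J.~Yong, Stochastic linear quadratic optimal control problems in infinite horizon, {\it Appl. Math. Optim.}, 78 (2018), 145--183.

\bibitem{Wi} J.~C.~Willems, Almost invariant subspaces: an approach to high gain feedback design, Part I, {\it IEEE Trans. Automat. Control}, 26 (1981), 235--252.

\bibitem{WKS} J.~C.~Willems, A.~Kitap\c{c}i and L.~M.~Silverman, Singular optimal control: a geometric approach, {\it SIAM J. Control Optim.}, 24 (1986), 323--337.

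\bibitem{WLZ} F.~Wu, X.~Li and X.~Zhang, Stochastic linear quadratic optimal control problems with regime-switching jumps in infinite horizon, arXiv:2403.00288.

\bibitem{ZYM} F.~Zhang, Z.~Yang and Q.~Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.

\end{thebibliography}

\end{document}
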